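# Integrating the Worst-case Sensitivity in Distributionally Robust Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for *distributionally robust Bayesian optimization* (DRBO) estimate the worst-case expected value from its derivative at the reference distribution, the worst-case sensitivity. We ask whether this derivative can be integrated. If the distribution is moved in the most sensitive direction and the sensitivity is recomputed along the way, what fraction of the worst-case loss is guaranteed to be recovered? The answer is $1$ for total variation, $1/2$ for the Wasserstein metric, and $0.9438\ldots$ for maximum mean discrepancy (MMD), regardless of the kernel and the number of contexts. These constants are sharp, and we also find the sharp constant for every number of recomputations. For MMD, the extremal contexts lie on a logarithmic spiral. We then characterize the kernels for which nothing is lost and the smooth $\phi$-divergences for which a positive fraction is guaranteed.

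## 1. Introduction

In many applications of Bayesian optimization, the objective $f(x,c)$ depends on a chosen *action* $x$ and on a random *context* $c$ whose distribution is only roughly known. DRBO (Kirschner et al., 2020; Nguyen et al., 2020) scores an action by its *worst-case expected value* over all distributions within a margin $\epsilon$ of a reference distribution. Each score requires solving a convex program.

Tay et al. (2022) avoid this program by using the *worst-case sensitivity* (Gotoh et al., 2020), which is the slope of the worst-case expected value at $\epsilon=0$. The slope confines the value to a *valid region*, and their MINIMAXAPPROX bisects this region. They also propose choosing the distribution distance according to the notion of risk that its sensitivity represents. They note, however, that the width of the valid region makes a formal link between sensitivity and value difficult.

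Their construction evaluates the sensitivity once. This paper studies what happens if one continues: follow the linear approximation for as long as it is exact, take the distribution reached as the new reference, and linearize again. This describes a myopic adversary, who always makes the shift that hurts most at the moment. Such an adversary can head in the wrong direction, and we determine exactly how much this costs (Table 1). Our contributions are the following:

- We find the sharp fraction of the worst-case loss recovered by a run of $k$ steps, for every $k$, under total variation (TV), the Wasserstein metric ($\mathcal W$), and MMD. This gives a valid region of bounded relative width (Sec. 5).
- We deduce that the gradient flow of any convex function achieves at least $94.38\%$ of the best decrease available at its distance from the starting point, and that our constant is optimal (Sec. 5).
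- We show that an MMD on four or more contexts loses nothing exactly when its squared sensitivity is a graph Laplacian form. A smooth $\phi$-divergence guarantees a positive fraction exactly when $\phi(x)=\Theta(x\log x)$ (Sec. 6).
- We bound the number of steps, which can be exponential for a general MMD (Sec. 7).

*Table 1. Sharp guaranteed fraction of the worst-case loss, and worst-case number of steps with $N$ contexts.*

| Distribution distance | Fraction | Steps |
|---|---|---|
| TV | $1$ | $\le N-1$ |
| $\mathcal W$ | $1/2$ | $\le N-1$ |
| MMD, arbitrary kernel | $0.9438\ldots$ | $2^{\Theta(N)}$ |
| MMD, Laplacian sensitivity | $1$ | $\le N-1$ |
| Kullback–Leibler (KL) | $1$ | continuous path |
| $\chi^2$ | $0$ | continuous path |

## 2. Related Work

Closed forms for the sensitivity are due to Staib & Jegelka (2019) and Gotoh et al. (2020). Tay et al. (2022), Husain et al. (2023), and Micheli et al. (2025) use penalties of this kind in DRBO, always at the reference distribution.

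Our adversary performs steepest descent, so the nearest results come from optimization. The recursion behind our constant $1/2$ is that of Zhang & Yu (2005) for boosting; we add its exact $k$-step form and its sharpness for $\mathcal W$. In Euclidean norms, the one-step inequality of Gruntkowska et al. (2025) for the ball-proximal method gives the fraction $1-1/e$ for small steps (see also Richtárik & Li, 2026). Our Lemma 11 starts from their argument but keeps the angle that they discard. Wu et al. (2025) and Paik et al. (2025) compare descent paths with regularization paths up to constant factors in the norm or penalty.

Comparisons at the *same* radius go back to the factor $1/2$ of Yuan (2000) for truncated conjugate gradients. The closest work is a recent preprint (arXiv:2612.29890), whose main theorem is a sharp same-radius bound for fixed-step projected gradient descent, with equality after one step on a planar quadratic. That loss comes from the explicit step: at the standard step size, no constant above $37/44\approx0.841$ is possible.[^1] In our setting one step loses nothing, and the loss accumulates as the path turns. Spirals also appear as worst cases for momentum methods (Pokutta & Stellato, 2026).

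The monotonicity used in Theorem 7 is classical for complementarity problems with nonpositive off-diagonal entries (Chandrasekaran, 1970), and the theorem parallels the positive cone condition of Efron et al. (2004). The doubling in Proposition 9 is in the spirit of Klee & Minty (1972).

[^1]: On the $1$-smooth function $(y-1)^2/2-\sqrt{5/27}\,x$, a unit gradient step from the origin gains $37/54$. The equally distant point $(2\sqrt{5/27},2/3)$ gains $44/54$.

## 3. DRBO and Worst-case Sensitivity

Consider $N$ contexts, with probability simplex $\Delta$ and point masses $e_i$. An action gives a vector $g\in\mathbb R^N$ of outcome values $g_i$. For a reference distribution $p$, distance $d$, and margin $\epsilon>0$, the worst-case expected value and the *worst-case loss* are

$$V_d(\epsilon,g):=\min\{q^\top g: q\in\Delta,\ d(q,p)\le\epsilon\},\qquad D_d(\epsilon,g):=p^\top g-V_d(\epsilon,g).$$

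We drop arguments when they are clear. For convex $d$, mixing with $p$ gives

$$D_d(a\epsilon,g)\ge aD_d(\epsilon,g)\qquad\text{for }0\le a\le1. \tag{1}$$

We call $d$ a *norm distance* if $d(q,p)=\|q-p\|$ for a norm on $\Sigma:=\{u:\mathbf 1^\top u=0\}$. Examples are TV, with norm $\|u\|_1$, the order-one metric $\mathcal W$, and MMD. The norm of MMD comes from $\langle u,v\rangle_M:=u^\top Mv$ for a positive definite Gram matrix $M$.

For a norm distance, the magnitude of the worst-case sensitivity at $q\in\Delta$ is

$$s(q):=\max\Big\{0,\ \max_{w\in\Delta\setminus\{q\}}\frac{(q-w)^\top g}{\|w-q\|}\Big\}. \tag{2}$$

The feasible directions at $q$ form a closed cone determined by the support of $q$. So the maximum is attained, and $s(q)$ depends only on that support. For MMD and $q$ of full support,

$$s(q)^2=g^\top Lg,\qquad L:=M^{-1}-\frac{M^{-1}\mathbf 1\mathbf 1^\top M^{-1}}{\mathbf 1^\top M^{-1}\mathbf 1}. \tag{3}$$

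The matrix $L$ is positive semidefinite, its kernel is spanned by $\mathbf 1$, and $LMv=v$ for $v\in\Sigma$.

The linear approximation of $V$ is $W:=p^\top g-\epsilon s(p)$. MINIMAXAPPROX, written $\widehat V$, averages the lower bound $\max(W,\min_i g_i)$ with an upper bound. The upper bound decreases linearly in $\epsilon$ from $p^\top g$ and reaches $\min_i g_i$ at the same margin as $V$ does.

## 4. Approximation of Worst-case Expected Value with Integrated Sensitivity

**Algorithm 1** Integrated sensitivity for a norm distance

1. Set $q_0:=p$.
2. **for** $j=1,2,\ldots$ **do**
3. &emsp;Set $s_j:=s(q_{j-1})$. If $s_j=0$, return $q_{j-1}$.
4. &emsp;Among all $w\in\Delta$ with $(q_{j-1}-w)^\top g=s_j\|w-q_{j-1}\|$, let $q_j$ be one farthest from $q_{j-1}$.
5. &emsp;If $d(q_j,p)\ge\epsilon$, replace $q_j$ by the point of $[q_{j-1},q_j]$ at distance $\epsilon$ from $p$, and return it.

Line 4 advances to the largest margin at which the linear approximation around $q_{j-1}$ is exact. The algorithm always terminates (Proposition 9). If it returns $q_k$, we write $h_j:=\|q_j-q_{j-1}\|$ and define the *integrated sensitivity*

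$$G_d(\epsilon,g):=\sum_{j=1}^k h_js_j=(p-q_k)^\top g .$$

Since $q_k$ is feasible, $G\le D$. Our question is how small $G/D$ can be.

## 5. Theoretical Analysis

We first observe that a single sensitivity gives no relative guarantee.

**Proposition 1.** *For every norm distance on three contexts, the relative errors $|V-W|/D$ and $|V-\widehat V|/D$ are unbounded over $p$, $g$, and $\epsilon$.*

Appendix A.1 gives the example. Recomputing the sensitivity removes this problem for every norm distance.

**Theorem 2.** *Suppose that Algo. 1 returns after $k\ge1$ steps.*

*(a) For every norm distance,*
$$G\ge\big(1-(2-2^{1/k})^k\big)D\ge D/2 .$$
*The first constant tends to $1/2$. For each $k$, it is the best possible for $\mathcal W$, even with $k+2$ contexts on a line.*

*(b) For TV, $G=D$.*

See Appendix A.2 for the proof. In the extremal instance, every step moves directly away from the worst context. Under MMD this cannot happen, since each step approaches every distribution with a lower expected value. The adversary can still circle around the worst-case distribution, and our main result measures the cost of circling. Define

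$$\rho(\lambda,\omega):=\frac{e^{-\lambda}(\cos\omega-e^{-\lambda})}{1-e^{-\lambda}\cos\omega},\qquad \theta(\ell):=\arccos\frac{e^{-\ell}}2,$$

$$\kappa_k:=1-\sup_{\ell>0}\ \max\big\{\rho(\ell/k,\theta(\ell)/k),\,0\big\}^k .$$

Let $\theta_*\approx1.424$ be the unique root of $2\cos\theta=e^{-\theta\tan(\theta/2)}$ in $(\pi/3,\pi/2)$, and let

$$\kappa:=1-e^{-2\theta_*/\sin\theta_*}=0.9438\ldots$$

**Theorem 3.** *Suppose that $d=\mathrm{MMD}$ and Algo. 1 returns after $k\ge1$ steps. Then*
$$G\ge\kappa_kD\ge\kappa D .$$
*For each $k$, the constant $\kappa_k$ is the best possible, even for the squared exponential kernel with $k+2$ contexts in the plane. Moreover, $\kappa_1=1$, $\kappa_2=24/25$, and $\kappa_k\to\kappa$.*

Appendix A.3 contains the proof. The theorem places $V$ between $p^\top g-G/\kappa$ and $p^\top g-G$. In particular, $2G/(1+\kappa)$ estimates the worst-case loss within $2.9\%$, for every kernel, reference distribution, and margin. The proof uses only convexity, so it applies beyond DRBO (Appendix A.4).

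**Corollary 4.** *Let $F$ be a proper, lower semicontinuous, convex function on a real Hilbert space, with $F(x_0)<\infty$. Let $x$ be any point of the gradient flow from $x_0$, or any proximal point iterate from $x_0$ with arbitrary step sizes. Then*
$$F(x_0)-F(x)\ge\kappa\Big(F(x_0)-\inf_{\|z-x_0\|\le\|x-x_0\|}F(z)\Big).$$
*In both cases, $\kappa$ is the best possible.*

One can instead charge the adversary for the whole length traveled. Then $p^\top g-G$ has the same form as $W$, with $s(p)$ replaced by the average sensitivity along the path.

**Theorem 5.** *Suppose that line 5 stops the path when $\sum_jh_j=\epsilon$. Then Theorem 2 holds unchanged. For MMD,*
$$G\ge\big(1-\tfrac12e^{-3/2}\big)D=(0.8884\ldots)\,D,$$
*and this constant is the best possible.*

The proof is in Appendix A.5. We now return to the original stopping rule and use $\overline V:=p^\top g-G$ as the score function in DRBO. Let $f_x:=f(x,\cdot)$ and let $\mathrm{ucb}_x$ be its vector of upper confidence bounds. Let $\kappa_d$ be $1$, $1/2$, and $\kappa$ for TV, $\mathcal W$, and MMD, respectively.

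**Corollary 6.** *Suppose that $f_x\le\mathrm{ucb}_x$ for all $x$ and that $x_t$ maximizes $\overline V(\mathrm{ucb}_x)$. Then*
$$\max_xV(f_x)-V(f_{x_t})\le\big[V(\mathrm{ucb}_{x_t})-V(f_{x_t})\big]+(1-\kappa_d)D(\mathrm{ucb}_{x_t}).$$

This follows from $V(f_x)\le V(\mathrm{ucb}_x)\le\overline V(\mathrm{ucb}_x)\le\overline V(\mathrm{ucb}_{x_t})$ and Theorems 2 and 3. The bracketed term is also present with exact scores. The extra term in the bound of Tay et al. (2022) scales with $p^\top g-\min_ig_i$, which can exceed $D$ by any factor.

## 6. Selection of Distribution Distance

If a distance is chosen for its sensitivity, it matters whether that sensitivity accounts for the worst case. For MMD, the closed form (3) tells us when it does so fully.

**Theorem 7.** *Let $d=\mathrm{MMD}$ and $N\ge4$. Then $G=D$ for all $p$, $g$, and $\epsilon$ if and only if all off-diagonal entries of $L$ are nonpositive, that is,*
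$$g^\top Lg=\sum_{i<l}a_{il}(g_i-g_l)^2\quad\text{with all }a_{il}\ge0 .$$
*The condition is sufficient for every $N$.*

Appendix A.6 gives the proof. We call such a sensitivity *Laplacian*. Every diagonal $M$ qualifies. So does the kernel $e^{-|c-c'|}$ on a line, since $M^{-1}$ then has nonpositive off-diagonal entries and positive row sums. By Theorem 3, the squared exponential kernel does not qualify in general.

Next, consider $d_\phi(q,p):=\sum_i[p]_i\,\phi([q]_i/[p]_i)$ for $p$ of full support. We assume that $\phi:[0,\infty)\to[0,\infty)$ is convex and continuous, and is $C^2$ near $1$ with $\phi(1)=0<\phi''(1)$.

For all such $\phi$, the sensitivity at $q$ is a multiple of the standard deviation of $g$. The most sensitive direction has entries $-[q]_i(g_i-q^\top g)$ (Gotoh et al., 2020). This direction varies continuously with $q$, so we recompute it continuously. The resulting path is

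$$[q(t)]_i\propto[p]_i\,e^{-tg_i}.$$

We stop it when $d_\phi(q(t),p)$ first reaches $\epsilon$, or at $t=\infty$, and set $G:=(p-q(t))^\top g$.

**Theorem 8.** *The infimum of $G/D$ over all $N$, $p$, nonconstant $g$, and $\epsilon$ is positive if and only if $\phi(x)=\Theta(x\log x)$ as $x\to\infty$.*

See Appendix A.7. For KL, the ratio is $1$ by the classical Gibbs variational principle. For $\chi^2$ and the squared Hellinger distance, the infimum is $0$. Although $\chi^2$ is the distance usually associated with variance, the integrated standard deviation therefore describes KL robustness. To recover $\chi^2$, one must keep the geometry fixed at $p$: since $\chi^2(q,p)=\|q-p\|_M^2$ for $M=\mathrm{diag}(1/(2[p]_i))$, Algo. 1 with this $M$ is exact by Theorem 7.

## 7. Example and Discussion

**A Two-step Worst Case.** Take the contexts $(1,0)$, $(3,\sqrt7)/8$, $(1,3\sqrt7)/32$, and $(0,0)$, with outcomes $1$, $1/5$, $1/25$, and a small $\nu>0$. Let $p$ be the point mass on the first context. With a long lengthscale, the squared exponential MMD is nearly proportional to the distance between means. In those units, take $\epsilon=1$.

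The slope toward the origin is about $1$, while the slope toward the second context is about $1.13$. The adversary moves to the second context and then to the third, which is at distance $1$ from the start. It causes a loss of $24/25$, whereas moving straight to the origin causes $1-\nu$.

**Number of Steps.** Our last result, proved in Appendix A.8, counts the recomputations.

**Proposition 9.** *Algo. 1 takes fewer than $2^N$ steps for every norm distance. It takes at most $N-1$ steps for TV, for $\mathcal W$, and for MMD with Laplacian sensitivity. For every even $N$, some MMD instance takes at least $2^{N/2}-1$ steps.*

For a general kernel, Theorem 3 thus describes how sensitivity relates to value, but it does not provide a faster solver.

## 8. Conclusion

The worst-case sensitivity can be integrated. For every norm distance and margin, doing so recovers the worst-case loss up to a constant, and we have found the sharp constants for TV, $\mathcal W$, and MMD. Our extremal instances use point-mass references and specially placed contexts. The ratio and the number of steps for smooth references on regular grids remain open.

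## A. Proofs

If Algo. 1 returns in line 3, its output minimizes $w^\top g$ over $\Delta$, so $G=D$. When bounding $G$ from below, we therefore assume that it returns in line 5. We let $z$ be a worst-case distribution and put $\delta_j:=(q_j-z)^\top g$. Then $\delta_0=D$ and $\delta_k=D-G$, and there is nothing to prove unless $\delta_k>0$. Lemmas 10 and 11 are in Appendix A.9.

### A.1. Proof of Proposition 1

Take $p=(\eta,1-2\eta,\eta)$ and $g=(0,1,\eta^{-1/2})$. Every feasible $q$ has $[q]_1\le\eta+C\epsilon$, where $C$ depends only on the norm. Hence $V\ge1-\eta-C\epsilon$.

Fix $\epsilon$ and let $\eta\to0$. Then $p^\top g\to1$ and $s(p)\to\infty$. So $W\to-\infty$, and eventually $\widehat V\le p^\top g/2$. Both errors are thus at least $1/2-C\epsilon-o(1)$, while $0<D\le C\epsilon+o(1)$. Now let $\epsilon\to0$. □

### A.2. Proof of Theorem 2

**The bound in (a).** Put $H_j:=h_1+\dots+h_j$ and $y_j:=(\epsilon+H_j)/(\epsilon+H_{j-1})$. By (2),
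$$\delta_{j-1}\le s_j\|z-q_{j-1}\|\le s_j(\epsilon+H_{j-1}).$$
Therefore $0<\delta_j=\delta_{j-1}-s_jh_j\le(2-y_j)\delta_{j-1}$. Since $H_k\ge\epsilon$, we have $\prod_jy_j\ge2$. Two applications of the AM–GM inequality give
$$\frac{\delta_k}{\delta_0}\le\Big(2-\frac1k\sum_jy_j\Big)^k\le(2-2^{1/k})^k .$$
The right side tends to $1/2$, and it is at most $1/2$ because $2-y\le1/y$.

**Sharpness.** The case $k=1$ is trivial. For $k\ge2$, let $y:=2^{1/k}$. Take contexts $c_j:=y^j$ with outcomes $g_j:=(2-y)^j$ for $0\le j\le k$, and a context at $0$ with a small outcome $\nu>0$. Let $p=e_0$ and $\epsilon=1$.

Since $\mathcal W(w,e_j)=\sum_i[w]_i|c_i-c_j|$, line 4 moves $e_j$ to the context with the largest downward slope whenever that context is unique. The slope from $c_j$ to $c_{j+1}$ is $g_j/c_j$. It strictly decreases in $j$, so the slopes from $c_j$ to later contexts are smaller. The slopes to earlier contexts are negative, and the slope to $0$ is $(g_j-\nu)/c_j$.

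The run therefore visits $e_0,\ldots,e_k$ and stops at $c_k=2$. This gives $G=1-(2-y)^k$ and $D\ge1-\nu$. Let $\nu\to0$.

**(b).** Let $m:=\min_ig_i$. Under TV, equality in (2) forces each step to move mass from the largest outcome in the current support to the outcome $m$. Let $b$ be the outcome drained in the last step. Then $q_k$ has no mass on outcomes above $b$. Also, $p-q_k$ is nonnegative where $g_i\ge b$, zero where $m<g_i<b$, and nonpositive where $g_i=m$. With $\tilde g:=\min(g,b)$,
$$q_k^\top g=q_k^\top\tilde g=p^\top\tilde g-\epsilon(b-m)/2\le z^\top\tilde g\le z^\top g .\qquad\square$$

### A.3. Proof of Theorem 3

**The bound.** Let $F(w):=w^\top g$ on $\Delta$ and $F:=\infty$ elsewhere, and use the inner product $\langle\cdot,\cdot\rangle_M$. By Lemma 10, $q_{j-1}-q_j\in t_j\partial F(q_j)$, so Lemma 11 applies. With its $\ell$ and $\Theta$,
$$\|z-p\|_M^2\le\|q_k-p\|_M^2=\|z-p\|_M^2\,(1+e^{-2\ell}-2e^{-\ell}\cos\Theta).$$
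Hence $\Theta\ge\theta(\ell)$, and Lemma 11 gives
$$\delta_k/\delta_0\le\rho(\ell/k,\theta(\ell)/k)^k\le1-\kappa_k .$$

**The constants.** Put $\Lambda(\ell):=\ell+\theta(\ell)^2/\ell$. By (7), $\max\{\rho(\ell/k,\theta(\ell)/k),0\}^k$ is at most $e^{-\Lambda(\ell)}$ and converges to it as $k\to\infty$. So $\kappa_k\ge1-e^{-\min\Lambda}$, with equality in the limit.

The function $\Lambda$ diverges at $0$ and at $\infty$. Since $\theta'=\cot\theta$, its stationary points satisfy $\ell^2+2\ell\theta\cot\theta-\theta^2=0$, that is, $\ell=\theta\tan(\theta/2)$. At such a point, $\Lambda=2\theta/\sin\theta$. The point is unique because $-\log(2\cos\theta)-\theta\tan(\theta/2)$ has derivative $(\tan\theta-\theta)/(1+\cos\theta)>0$. Thus $1-e^{-\min\Lambda}=\kappa$.

For $k=1$, the value of $\rho$ is negative, so $\kappa_1=1$. For $k=2$, put $b=e^{-\ell/2}$ and $c=\cos(\theta/2)$, so that $4c^2=b^2+2$. The inequality $\rho\le1/5$ reads $6bc\le1+5b^2$, which squares to $(4b^2-1)^2\ge0$. Equality holds at $b=1/2$, so $\kappa_2=24/25$.

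**Sharpness.** Fix $k\ge2$ and $\ell$ such that $\rho:=\rho(\lambda,\omega)>0$, where $\lambda:=\ell/k$ and $\omega:=\theta(\ell)/k$. Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta:=e^{-\lambda+\mathrm i\omega}$. Take contexts $c_j:=\zeta^j$ with outcomes $g_j:=\rho^j$ for $0\le j\le k$, and a context $c_*:=0$ with a small outcome $\nu>0$.

Let $p=e_0$ and use the kernel $\exp(-\eta^2|c-c'|^2/2)$. For $u,v\in\Sigma$, Taylor expansion gives
$$\eta^{-2}\langle u,v\rangle_M\to\Big\langle\sum_i[u]_ic_i,\ \sum_i[v]_ic_i\Big\rangle\qquad\text{as }\eta\to0. \tag{4}$$

We claim that, for small $\eta$ and each $j<k$, line 4 moves $e_j$ to $e_{j+1}$. Define
$$v:=\frac{(g_j-g_{j+1})(e_{j+1}-e_j)}{\|e_{j+1}-e_j\|_M^2},\qquad[\mu]_m:=g_m-g_j+\langle v,e_m-e_j\rangle_M .$$
Then $[\mu]_j=[\mu]_{j+1}=0$. By Lemma 10, it suffices to show that the other entries have positive limits.

The linear function $A(c):=\langle1-\zeta,c\rangle/\langle1-\zeta,1\rangle$ satisfies $A(1)=1$ and $A(\zeta)=\rho$. By (4), the limit of $g_m-[\mu]_m$ is an affine function of $c_m$. It depends only on the component along $c_{j+1}-c_j$, and it takes the values $g_j$ and $g_{j+1}$ at $c_j$ and $c_{j+1}$. Hence
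$$[\mu]_m\to g_m-\rho^jA(\zeta^{-j}c_m).$$
For $c_*$, this limit is $\nu>0$. For the other contexts, we need $A(\zeta^n)<\rho^n$ for all integers $n\notin\{0,1\}$ with $|n|\le k$. With $\beta:=\arg(1-\bar\zeta)\in(0,\pi/2)$,
$$A(\zeta^n)=e^{-\lambda n}\cos(n\omega+\beta)/\cos\beta .$$
For real $n\in[-k,k]$, the angle $n\omega+\beta$ lies in $(-\pi/2,\pi)$. So the set on which this expression is positive is an interval containing $[0,1]$. On that interval, its logarithm is strictly concave and equals $n\log\rho$ at $n=0$ and $n=1$. It is therefore below $n\log\rho$ outside $[0,1]$. This proves the claim.

Next, $\log(2\cos n\omega)+n\lambda$ is concave on $[0,k]$, positive at $0$, and zero at $k$. Hence $|c_j-c_0|<1$ for $j<k$, while $|c_k-c_0|=|c_*-c_0|=1$. Set $\epsilon:=\|e_k-e_0\|_M$. For small $\eta$, the run stops at $e_k$ after exactly $k$ steps, with $G=1-\rho^k$. By (1) and (4), $D\ge1-\nu-o(1)$. Let $\eta\to0$, then let $\nu\to0$, and optimize over $\ell$. □

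### A.4. Proof of Corollary 4

For proximal iterates, delete any repeated points. Take $z$ with $\|z-x_0\|\le\|x-x_0\|$. If $F(z)<F(x)$, the argument of Appendix A.3 gives
$$F(x_0)-F(x)\ge\kappa\,(F(x_0)-F(z)).$$
If $F(z)\ge F(x)$, the same inequality follows from $F(x)\le F(x_0)$.

The gradient flow at time $t$ is the strong limit of the proximal iterates $(I+\frac tk\partial F)^{-k}x_0$ as $k\to\infty$ (Brézis, 1973). Lower semicontinuity gives the inequality for $z$ in the open ball. Convexity along $[x_0,z]$ extends it to the closed ball.

By Lemma 10, the vertices of the extremal path in Appendix A.3 are proximal iterates. The path itself, traversed with velocities $v_j$, is a gradient flow. So $\kappa$ is sharp in both cases. □

### A.5. Proof of Theorem 5

The bound in Theorem 2(a) used only $H_k\ge\epsilon$. In its extremal instance, and for TV, the two stopping rules agree. It remains to treat MMD.

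**The bound.** Rescale so that $\epsilon=1$, and parametrize the path by length as $q(\sigma)$. Put $r:=\|q-z\|_M$ and $u:=\langle q',z-q\rangle_M=-rr'$. On step $j$, $u$ decreases at unit speed from $u_j+h_j$ to the number $u_j>0$ of Lemma 11. So $0<u\le r\le1$, and (6) gives
$$\log(\delta_0/\delta_k)\ge\int_0^1\frac{d\sigma}u .$$
Define $a(r):=0$ on $[0,\frac14]$, $a(r):=(4r-1)/r^2$ on $[\frac14,\frac12]$, and $a(r):=4$ on $[\frac12,1]$. The function $(4u-1)/u^2$ increases to its maximum $4$ at $u=1/2$. Hence $1/u\ge4-a(r)u$ whenever $0<u\le r$. Since $u\,d\sigma=-r\,dr$,
$$\int_0^1\frac{d\sigma}u\ge4-\int_0^1a(r)\,r\,dr=\frac32+\log2 .$$

**Sharpness.** Take any $s_1>\dots>s_k>0$ and $h_1,\ldots,h_k>0$. The unit vectors $\tau_j:=s_j^{-1}1_{[0,s_j^2]}\in L^2(\mathbb R)$ are linearly independent and satisfy $\langle\tau_i,\tau_j\rangle=\min(s_i,s_j)/\max(s_i,s_j)$. For contexts $0,\ldots,k$, put
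$$x_j:=\sum_{i\le j}h_i\tau_i,\qquad M_{ij}:=1+\langle x_i,x_j\rangle,\qquad g_j:=-\sum_{i\le j}h_is_i .$$
The sequence $m\mapsto g_m+s_j\langle\tau_j,x_m\rangle$ has increments $h_m(s_j\langle\tau_j,\tau_m\rangle-s_m)$. These are negative for $m<j$ and zero for $m\ge j$. By Lemma 10, the path from $e_0$ is $e_0,\ldots,e_k$, with the prescribed sensitivities and lengths. For $\epsilon:=\|x_k\|$, we have $D=\sum_jh_js_j$.

Let the step function with values $s_j$ on consecutive intervals of lengths $h_j$ converge uniformly to $S(\sigma):=2e^{-2\min(\sigma,3/4)}$ on $[0,5/4]$. Direct integration gives
$$\epsilon^2\to\iint\frac{\min(S(\sigma),S(\sigma'))}{\max(S(\sigma),S(\sigma'))}\,d\sigma\,d\sigma'=1,\qquad D\to\int_0^{5/4}S=1 .$$
Therefore $G\to\int_0^1S=1-\frac12e^{-3/2}$. □

### A.6. Proof of Theorem 7

**Sufficiency.** Let $(v_j,\mu_j)$ be the certificates of Lemma 10. Split $\mu_j-\mu_{j+1}=y-y'$ into positive and negative parts. Where $[y]_i>0$, we have $[q_j]_i=[v_j]_i=0$, and so $[v_{j+1}]_i\ge0$. Since $y$ and $y'$ have disjoint supports,
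$$0\ge y^\top(v_j-v_{j+1})=y^\top Ly-y^\top Ly'\ge y^\top Ly .$$
Thus $y$ is constant. It vanishes on the support of $q_j$, so $y=0$.

Hence $\mu_1\le\dots\le\mu_k$, and every $\mu_j$ vanishes on the support of $q_k$. Apply (5) at $q_k$ to each certificate and sum with weights $t_j$:
$$\Big(\sum_jt_j\Big)(z-q_k)^\top g\ge\langle q_k-p,\ q_k-z\rangle_M\ge\epsilon^2-\epsilon\|z-p\|_M\ge0 .$$

**Necessity.** Suppose that $L_{12}>0$. Choose $\alpha>0$ with $\alpha L_{12}<L_{22}$ and $\alpha L_{11}<L_{12}$. The vectors $b\in\Sigma$ with $[b]_1=-\alpha L_{11}$ and $[b]_2=-L_{22}$ form an affine space of dimension $N-3\ge1$. Only one of them lies in the span of $Le_1$ and $Le_2$, because the leading $2\times2$ block of $L$ is invertible. Choose any other $b$, and choose $g$ with $Lg=-b$. Put
$$v_1:=b+\alpha Le_1,\qquad v_2:=b+Le_2 .$$
Then $[v_1]_1=0>[v_1]_2$ and $[v_2]_1>0=[v_2]_2$.

Let $q_1$ be uniform on $\{3,\ldots,N\}$. For small $t>0$, set $p:=q_1-tv_1$, $q_2:=q_1+tv_2$, and $\epsilon:=\|q_2-p\|_M$. The pairs $(v_1,\alpha e_1)$ and $(v_2,e_2)$ are certificates at $p$ and $q_1$. Also, $\langle v_1,v_2\rangle_M=\alpha[v_2]_1-g^\top v_2>0$, so the distance from $p$ increases along the path. Hence Algo. 1 returns $q_2$.

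Only the second entry of $q_2$ vanishes. If $q_2$ were optimal, the KKT conditions would give scalars $\lambda,\gamma$ for which $g-\gamma e_2+\lambda M(q_2-p)$ is constant. Applying $L$ yields
$$b+\gamma Le_2=\lambda t\,(2b+\alpha Le_1+Le_2).$$
Since $b$, $Le_1$, and $Le_2$ are linearly independent, this forces both $\lambda=0$ and $2\lambda t=1$, a contradiction. □

### A.7. Proof of Theorem 8

**Sufficiency.** Under the growth condition, $\phi(x)/(x\log x-x+1)$ lies between constants $0<a\le b$ for all $x\ne1$. So $a\,\mathrm{KL}\le d_\phi\le b\,\mathrm{KL}$. The distribution $q(t)$ minimizes $t\,w^\top g+\mathrm{KL}(w,p)$, so it is the worst case at its own KL margin. If the path never stops, then $G=D$. Otherwise, (1) gives
$$G\ge D_{\mathrm{KL}}(\epsilon/b,g)\ge\tfrac abD_{\mathrm{KL}}(\epsilon/a,g)\ge\tfrac abD_{d_\phi}(\epsilon,g).$$

**Necessity.** Take $p=(\frac12,\frac12-\eta,\eta)$ and $g=(1,0,-H)$ with $H>0$. Fix $\epsilon$ so small that, for all small $\eta$, every feasible distribution has its first two entries in $[0.45,0.55]$. Along the path,
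$$\frac{[q]_1}{[q]_2}=\frac{e^{-t}}{1-2\eta},\qquad\frac{[q]_3}{[q]_2}=\frac{2\eta e^{tH}}{1-2\eta}.$$
So at the stopping time,
$$t\le\tfrac12,\qquad\tfrac12\eta e^{tH}\le[q]_3\le2\eta e^{tH},\qquad G=\tfrac12-[q]_1+H([q]_3-\eta).$$
Moving a fixed small mass from the first context to the second shows that $D$ is bounded away from $0$. By convexity, $\phi(x)\ge\phi(2)x/2$ for $x\ge2$. If the growth condition fails, then $R:=\phi(x)/(x\log x)$ tends to $\infty$ or to $0$ along some sequence $x\to\infty$.

If $R\to\infty$, take $\eta=\epsilon/\phi(x)$ and $H=\sqrt R\log x$. Feasibility forces $[q]_3\le\eta x$. Hence $H[q]_3\le\epsilon/\sqrt R\to0$ and $t\le\log(2x)/H\to0$. So $[q]_1\to1/2$ and $G\to0$.

If $R\to0$, take $\eta=\epsilon'/\phi(x)$ and $H=\log x$, and put $m:=\eta x\le2\epsilon'/\phi(2)$. For a small fixed $\epsilon'>0$, the distribution $(\frac12+\eta-m,\frac12-\eta,m)$ is feasible. So
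$$D\ge H(m-\eta)=(1-1/x)\,\epsilon'/R\to\infty,$$
whereas $G\le\frac12+2m\log x/\sqrt x$ stays bounded. □

### A.8. Proof of Proposition 9

**Upper bounds.** Suppose that $s_{j+1}\ge s_j$, with $s_{j+1}$ attained at $w\ne q_j$. Then
$$(q_{j-1}-w)^\top g\ge s_j(h_j+\|w-q_j\|)\ge s_j\|w-q_{j-1}\| .$$
By (2), both inequalities are equalities. So $w$ was a candidate in line 4 and is farther than $q_j$, a contradiction. The sensitivities therefore strictly decrease. Since $s(q)$ depends only on the support of $q$, there are fewer than $2^N$ steps.

For TV and $\mathcal W$, $s(q)$ is the maximum of $s(e_i)$ over the support of $q$. It thus takes at most $N-1$ positive values.

For Laplacian sensitivity, the supports of the $\mu_j$ are nested (Appendix A.6) and have at most $N-2$ elements. If two consecutive supports were equal, then
$$\|v_j-v_{j+1}\|_M^2=(\mu_j-\mu_{j+1})^\top(v_j-v_{j+1})=0,$$
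which contradicts $s_j>s_{j+1}$. So there are at most $N-1$ steps.

**Lower bound.** A *system* of size $m$ consists of a positive definite matrix $A$, a vector $b$, a continuous path $x:[0,T]\to\mathbb R^m_{\ge0}$, and a piecewise constant $\mu(t)\ge0$, such that
$$\dot x=b+A\mu\ne0,\qquad\mu^\top x=0 .$$
Taking $A=T=x(0)=1$, $b=-1$, and $\mu=0$ gives a system of size $1$ with one piece.

Given a system with $P$ pieces, put $u:=x(0)-x(T)-b$. Choose $K$ larger than $2u^\top A^{-1}u$ and every $|u^\top\mu(t)|$, and define
$$A':=\begin{pmatrix}A&u&0\\u^\top&K&2K\\0&2K&8K\end{pmatrix},\qquad b':=(b,-K,-8K).$$
The matrix $A'$ is positive definite because the Schur complement at its middle entry is $K/2-u^\top A^{-1}u>0$. Use three phases of lengths $T$, $1$, and $T$, restarting the old system's clock in the third:

| Phase | $\mu'$ | Velocity $b'+A'\mu'$ |
|---|---|---|
| 1 | $(\mu,0,0)$ | $(\dot x,\ -K+u^\top\mu,\ -8K)$ |
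| 2 | $(0,1,0)$ | $(x(0)-x(T),\ 0,\ -6K)$ |
| 3 | $(\mu,0,1)$ | $(\dot x,\ K+u^\top\mu,\ 0)$ |

Start the two new coordinates so that they reach $0$ at times $T$ and $T+1$, respectively. The old path runs, resets, and runs again. This is a system of size $m+2$ with $2P+1$ pieces. By induction, there is a system of size $N-1$ with $2^{N/2}-1$ pieces.

Rescale time and space by a common factor so that $\mathbf 1^\top x<1$, and set
$$q:=(x,1-\mathbf 1^\top x),\qquad M:=\mathrm{diag}(A^{-1},0)+\mathbf 1\mathbf 1^\top,\qquad g:=(-A^{-1}b,0).$$
Then $g+M\dot q=(\mu,0)$, so every piece has a certificate. For large $\epsilon$, Algo. 1 follows this path from $p=q(0)$. Consecutive pieces have different velocities, so by Lemma 10 they belong to different steps. □

### A.9. Lemmas

Let $d=\mathrm{MMD}$. A pair $(v,\mu)$ is a *certificate at* $q\in\Delta$ if:

- $v\ne0$ is a feasible direction at $q$;
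- $\mu\ge0$ vanishes on the supports of $q$ and $v$;
- $g+Mv-\mu$ is a constant vector, or equivalently $v=L(\mu-g)$.

For all $w,q'\in\Delta$ with $\mu^\top q'=0$, a certificate satisfies
$$(w-q')^\top g+\langle v,w-q'\rangle_M=\mu^\top w\ge0. \tag{5}$$

**Lemma 10.** *If $(v,\mu)$ is a certificate at $q$, then $s(q)=\|v\|_M$, the vector $v$ is determined by $q$, and line 4 moves from $q$ along $v$ as far as $\Delta$ allows. Conversely, every step of Algo. 1 has a certificate $(v_j,\mu_j)$ at $q_{j-1}$, with $q_j-q_{j-1}=t_jv_j$ and $t_j:=h_j/s_j$.*

*Proof.* By (5) and the Cauchy–Schwarz inequality, $(q-w)^\top g\le\|v\|_M\|w-q\|_M$. Equality holds exactly when $w-q$ is a nonnegative multiple of $v$. This proves the first part.

For the converse, (2) shows that $q_j$ minimizes $w^\top g+s_j\|w-q_{j-1}\|_M$ over $\Delta$, even if the step is truncated. The gradient of this function at $q_j$ is $g+Mv_j$. Subtracting its smallest entry gives a vector $\mu_j\ge0$ that vanishes on the support of $q_j$. Finally, $\mu_j^\top(q_j-q_{j-1})=-s_jh_j+s_jh_j=0$, so $\mu_j$ also vanishes on the support of $q_{j-1}$. □

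**Lemma 11 (spiral inequality).** *Let $F$ be convex on a real Hilbert space and finite at $x_0,\ldots,x_k$ and $z$. Suppose that $0\ne x_{j-1}-x_j\in t_j\partial F(x_j)$ with $t_j>0$. Put $\delta_j:=F(x_j)-F(z)$ and assume $\delta_k>0$. Let*
$$\ell:=\log\frac{\|x_0-z\|}{\|x_k-z\|},$$
*and let $\Theta$ be the angle between $x_0-z$ and $x_k-z$. Then $\ell>0$, and for every $\theta\in[0,\Theta]$, we have $\rho(\ell/k,\theta/k)>0$ and*
$$\delta_k/\delta_0\le\rho(\ell/k,\theta/k)^k\le e^{-\ell-\theta^2/\ell}.$$

*Proof.* Put $h_j:=\|x_j-x_{j-1}\|$ and $u_j:=\langle x_j-x_{j-1},z-x_j\rangle/h_j$. The subgradient inequality at $x_j$, evaluated at $x_{j-1}$ and at $z$, gives
$$\delta_{j-1}\ge\delta_j+h_j^2/t_j,\qquad\delta_j\le h_ju_j/t_j .$$
So all $\delta_j$ and $u_j$ are positive, and
$$\frac{\delta_j}{\delta_{j-1}}\le\frac{u_j}{u_j+h_j}. \tag{6}$$

Write $y_j:=x_j-z$ and $e^{-\lambda_j}:=\|y_j\|/\|y_{j-1}\|$. Let $\omega_j$ be the angle between $y_{j-1}$ and $y_j$. Then
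$$h_ju_j=\langle y_{j-1},y_j\rangle-\|y_j\|^2,\qquad h_j(u_j+h_j)=\|y_{j-1}\|^2-\langle y_{j-1},y_j\rangle .$$
So the right side of (6) equals $\rho(\lambda_j,\omega_j)$. Since $u_j>0$, the pair $(\lambda_j,\omega_j)$ lies in the convex set
$$\Omega:=\{(\lambda,\omega):0\le\omega<\pi/2,\ \lambda>-\log\cos\omega\}.$$
On $\Omega$, the half-angle formulas give
$$\psi(\lambda,\omega):=-\log\rho(\lambda,\omega)=\lambda+2\operatorname{artanh}\frac{\tan^2(\omega/2)}{\tanh(\lambda/2)}\ \ge\ \lambda+\frac{\omega^2}\lambda . \tag{7}$$

The function $\psi$ is convex. Indeed, $a^2/b$ is jointly convex, increasing in $a\ge0$, and decreasing in $b>0$. Moreover, on the relevant ranges, $\tan$ is convex, $\tanh$ is concave, and $\operatorname{artanh}$ is convex and increasing.

Also, $\psi$ increases in $\omega$, and lowering $\omega$ toward $0$ keeps a point in $\Omega$. We have $\sum_j\lambda_j=\ell$, and the triangle inequality for angles gives $\sum_j\omega_j\ge\Theta\ge\theta$. By Jensen's inequality,
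$$\log\frac{\delta_0}{\delta_k}\ge\sum_j\psi(\lambda_j,\omega_j)\ge k\,\psi(\ell/k,\theta/k)\ge\ell+\frac{\theta^2}\ell .\qquad\square$$
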